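\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\s}{\hskip1cm}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent\underline{$\bullet$ #1}\ }

\begin{document}

\title[TD with Unbounded Features Converges in Mean Square]{Temporal Difference Learning with Unbounded Features and Online Learning Rates Converges in Mean Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal difference learning is often run with unbounded features, such as polynomials of a queue length or of the state of a linear system. It then converges with probability 1, but the known bounds on its mean square error need either a projection or exponential drift conditions that these examples violate. We show that polynomial moment conditions suffice if the learning rate is capped online. With the cap, TD($\lambda$) converges in every moment at the usual rate, and its average attains the Polyak--Ruppert covariance. The cap acts only finitely many times. Deterministic, clipped and implicit learning rates can all make every moment explode on the M/M/1 queue. For stable linear systems with polynomial features, we prove that the cap can always be omitted if and only if the tails of the noise are lighter than every lognormal tail.
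\end{abstract}

\maketitle

\section{Introduction}

In queueing and in linear-quadratic (LQ) control, the natural features for approximating a value function are polynomials, so they are unbounded. TD($\lambda$) still converges with probability 1 in such problems \cite{tsitsiklis97,tadic01}. Much less is known about its mean square error. There is a reason for this: Borkar et al.\ \cite{borkar25} gave a linear recursion, driven by the M/M/1 queue, that converges with probability 1 while its second moment diverges.

The positive results are of three kinds. Most assume bounded features and geometric mixing \cite{bhandari18,srikant19,samsonov24}. Others allow unbounded data, but project the weights onto a ball that must be chosen to contain the unknown solution \cite{cayci23,haque25}. The results closest to ours \cite{durmus21,borkar25} need no projection. They require a drift condition of Donsker--Varadhan type, and the update matrices must be dominated by a function with exponential moments. The first requirement fails for the M/M/1 queue, and the second fails for quadratic features of a Gaussian state. As far as we know, it has remained open whether unprojected TD($\lambda$) can be made to converge in mean square under polynomial conditions like those of Tsitsiklis and Van Roy \cite{tsitsiklis97}.

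Here we settle this question. We start from an idea of Szita and L\H{o}rincz \cite{szita03}, who studied almost sure convergence in LQ control. They measure progress by the squared distance from the solution, and protect it from large samples by capping the learning rate online at the inverse squared norm of the current feature. We show that this cap is not sufficient for moments, but that it becomes sufficient once it accumulates all the features seen so far. The reason is that products of TD updates have no first-order growth along \emph{any} trajectory. The telescoping behind this fact goes back to Schapire and Warmuth \cite{schapire96}, and accumulated normalizers are familiar from AdaGrad \cite{duchi11}. We use the idea of \cite{szita03}, but none of its statements.

The results go beyond earlier work in three ways. (i) All moments converge, and averaging is efficient, with no projection, no exponential moments and no geometric mixing. (ii) The usual learning rate rules are shown to fail under the same conditions. (iii) For linear systems we find exactly which noise distributions are safe for the unmodified algorithm. These include the Gaussian ones.

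\section{The policy evaluation problem}

A system runs under a fixed policy. At time $t=0,1,\ldots$ we observe a feature vector $\phi_t\in\Real^d$ and a cost $c_t\in\Real$. The task is to approximate the cost-to-go, discounted by $\gamma$, by $\phi_t^Tw$. We fix $\gamma,\lambda\in[0,1]$ with $\beta:=\gamma\lambda<1$.

We write $\norm{\cdot}$ for the Euclidean norm and the corresponding operator norm, and $\norm{Y}_p:=(E\norm{Y}^p)^{1/p}$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

\subsection{The algorithm}

We start from a deterministic weight vector $w_0$ and the trace $z_{-1}=0$. TD($\lambda$) computes $z_t=\beta z_{t-1}+\phi_t$ and
\begin{equation}\label{e:td}
 w_{t+1}=w_t+\alpha_t(b_t-A_tw_t),\qquad
 A_t:=z_t(\phi_t-\gamma\phi_{t+1})^T,\qquad b_t:=c_tz_t .
\end{equation}
Fix the nominal learning rates
\[
 \alpha'_t:=\alpha'_0\,(t+1)^{-\rho},\qquad \alpha'_0>0,\quad 1/2<\rho<1 .
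\]
If $\alpha_t=\alpha'_t$ for all $t$, we speak of \emph{plain} TD($\lambda$). \emph{Capped} TD($\lambda$) uses
\begin{equation}\label{e:cap}
 \alpha_t:=\min\bigl\{\alpha'_t,\ \tau_t^{-1/2}\bigr\},\qquad
 \tau_t:=1+\sum_{s=0}^{t+1}\norm{z_s}^4 .
\end{equation}
The rule stores one extra number and needs no knowledge of the system. Figure~\ref{f:td} shows the resulting procedure.

\begin{figure}[h]
\begin{tabular}{l}
\hline \hline
\\
Given $w_0$, set $z_0=\phi_0$, $\tau_{-1}=1+\norm{z_0}^4$ \\
for $t=0,1,2,\ldots$ \\
\s observe $c_t$ and $\phi_{t+1}$ \\
\s $z_{t+1}=\gamma\lambda z_t+\phi_{t+1}$ \\
\s $\tau_t=\tau_{t-1}+\norm{z_{t+1}}^4$ \\
\s $\alpha_t=\min\{\alpha'_t,1/\sqrt{\tau_t}\}$ \\
\s $\delta_t=c_t+\gamma\phi_{t+1}^Tw_t-\phi_t^Tw_t$ \\
\s $w_{t+1}=w_t+\alpha_t\delta_tz_t$ \\
end
\\
\hline \hline
\end{tabular}
\caption{Capped TD($\lambda$)}\label{f:td}
\end{figure}

\subsection{The assumptions}

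We only ask that the empirical correlations of the data settle at the usual speed. Let $\psi_t:=(\phi_t^T,c_t)^T$. For $p>2$, we say that the data satisfy $(H_p)$ if $\sup_t\norm{\psi_t}_{2p}<\infty$ and there is a bounded sequence of deterministic matrices $\Gamma_k$ such that
\begin{equation}\label{e:H}
 \Bigl\Vert\sum_{t=s}^{s+n-1}\bigl(\phi_t\psi_{t+k}^T-\Gamma_k\bigr)\Bigr\Vert_p
 \le C(k+1)\sqrt n\qquad\text{for all } k,s\ge0,\ n\ge1 .
\end{equation}
Write $\Gamma_k=(\Sigma_k,\chi_k)$, where $\chi_k$ is the last column, and let
\[
 A:=\sum_{k\ge0}\beta^k(\Sigma_k-\gamma\Sigma_{k+1}),\qquad
 b:=\sum_{k\ge0}\beta^k\chi_k .
\]
Throughout the paper we assume that $u^TAu>0$ for all $u\ne0$. For a Markov chain with stationary law $\pi$, this holds whenever $\gamma<1$ and the features are linearly independent in $L^2(\pi)$ \cite{tsitsiklis97}. The TD fixed point and the noise at the fixed point are
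\[
 w^*:=A^{-1}b,\qquad v_t:=b_t-A_tw^* .
\]

Condition $(H_p)$ requires neither stationarity nor the Markov property. In Appendix~\ref{app:H} we derive it, for every $p$, from essentially the assumptions of \cite{tsitsiklis97}. In particular, it holds for features and costs of polynomial growth on the stable M/M/1 queue, and for polynomial ones on a stable linear system whose noise has all moments.

The case $\gamma=1$ covers the average cost problem, in which $c_t$ is replaced by $c_t-\bar c_t$, with $\bar c_t$ the mean of $c_0,\ldots,c_t$. Suppose that, for all $p$, we have $\norm{\bar c_t-\bar c}_p\le C(t+1)^{-1/2}$ and the data $(\phi_t,c_t-\bar c)$ satisfy $(H_p)$. Then so do the data $(\phi_t,c_t-\bar c_t)$. Indeed, by H\"older's inequality the left side of (\ref{e:H}) changes by at most $C\sum_{t<n}(t+1)^{-1/2}\le 2C\sqrt n$.

\section{Convergence}

Let $\bar w_n:=\frac1n\sum_{t<n}w_t$. We say that the algorithm \emph{converges efficiently in $L^m$} if, for some $\epsilon>0$,
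\begin{gather}
 \norm{w_n-w^*}_m=O\bigl(\sqrt{\alpha'_n}\bigr), \label{e:last}\\
 \Bigl\Vert\bar w_n-w^*-\frac1n\sum_{t<n}A^{-1}v_t\Bigr\Vert_m=O\bigl(n^{-1/2-\epsilon}\bigr). \label{e:avg}
\end{gather}
For $m=2$, Eq.~(\ref{e:avg}) and Lemma~\ref{l:sums} give $E\norm{\bar w_n-w^*}^2=O(1/n)$. If the second moment matrix of $n^{-1/2}\sum_{t<n}v_t$ tends to $\Omega$, then also
\[
 n\,E(\bar w_n-w^*)(\bar w_n-w^*)^T\to A^{-1}\Omega A^{-T},
\]
which is the optimal covariance of stochastic approximation \cite{polyak92}.

\begin{thm}\label{t:main}
Suppose that $(H_p)$ holds for every $p>2$. Then capped TD($\lambda$) converges efficiently in $L^m$ for every $m\ge1$. With probability 1, $\alpha_t=\alpha'_t$ for all but finitely many $t$.
\end{thm}

The proof is given in Appendix~\ref{app:proof}.

Although the cap is eventually inactive, it cannot be dropped. Nor can it be replaced by a rule that looks only at the current feature. Let $Q_t$ be the uniformized M/M/1 queue: $Q_0=0$, and $Q_{t+1}=Q_t+1$ with probability $\theta\in(0,1/2)$, while otherwise $Q_{t+1}=\max\{Q_t-1,0\}$. Let $D_t$ be independent marks, uniform on the four vectors $(\pm1,0)^T$, $(0,\pm1)^T$. Define
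\begin{equation}\label{e:queue}
 c_t:=Q_t,\qquad
 \phi_t:=\begin{cases}(1,1)^T&\text{if $Q_t$ is even},\\ Q_t^2D_t&\text{if $Q_t$ is odd}.\end{cases}
\end{equation}
For $\gamma<1$ these data satisfy the assumptions of Theorem~\ref{t:main}, by Corollary~\ref{c:examples}.

\begin{thm}\label{t:queue}
Let $0<\gamma<1$ and $w_0\neq0$. Run TD(0) on the data (\ref{e:queue}) with $\alpha_t=a_t(\phi_t)$, where the $a_t$ are any functions such that the sequence $a_t((1,1)^T)$ is positive, nonincreasing and not summable. Then
\[
 \limsup_{t\to\infty}E\norm{w_t}^m=\infty\qquad\text{for every } m>0 .
\]
\end{thm}

The theorem is proved in Appendix~\ref{app:examples}. It applies to every positive, nonincreasing, nonsummable deterministic schedule. It also applies to the cap $\min\{\alpha'_t,1/\norm{\phi_t}^2\}$ of \cite{szita03}, and to the rate $\alpha'_t/(1+\alpha'_t\norm{\phi_t}^2)$ of implicit methods \cite{tamar14,kim26}.

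For bounded data no cap is needed, and our argument requires very little mixing.

\begin{thm}\label{t:bounded}
Suppose that the $\psi_t$ are uniformly bounded and that $(H_p)$ holds for one $p>2$. If $m\ge1$ and $\rho>3m/(2m+p)$, then plain TD($\lambda$) converges efficiently in $L^m$.

In particular, let $\psi_t$ be bounded and stationary, with strong mixing coefficients $O(k^{-\nu})$ for some $\nu>1$. Then plain TD($\lambda$) converges efficiently in $L^2$ whenever $\rho>3/(2+\nu)$.
\end{thm}

Note that $\nu>1$ is already the usual condition for a bounded sample mean to have variance $O(1/n)$. This theorem is also proved in Appendix~\ref{app:proof}.

\section{Linear systems}

We now ask when the plain algorithm is safe in the LQ setting. Under a stabilizing linear policy the state obeys
\begin{equation}\label{e:lin}
 x_{t+1}=Fx_t+\xi_{t+1},
\end{equation}
where $x_0\in\Real^\ell$ is fixed, $F$ has spectral radius less than 1, and the $\xi_t$ are independent copies of a random vector $\xi$. A \emph{polynomial problem} consists of such $F$ and $x_0$, an initial weight $w_0$, and polynomial features and costs $\phi_t=\phi(x_t)$, $c_t=c(x_t)$. The features must be linearly independent under the stationary law.

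If $\xi$ has all moments, Theorem~\ref{t:main} applies to every discounted polynomial problem. Without the cap, more is needed.

\begin{thm}\label{t:lin}
Let $\gamma<1$, and suppose that all moments of $\xi$ are finite. The following are equivalent.
\begin{enumerate}
\item[(a)] $E\exp\bigl(K\log^2(1+\norm{\xi})\bigr)<\infty$ for every $K>0$.
\item[(b)] In every polynomial problem, plain TD($\lambda$) converges efficiently in $L^m$ for every $m\ge1$.
\item[(c)] In every polynomial problem, plain TD($\lambda$) has $\sup_tE\norm{w_t}^2<\infty$.
\end{enumerate}
If (a) fails, then (c) already fails for the single feature $\phi(x)=\norm{x}^2$.
\end{thm}

The proof is in Appendix~\ref{app:examples}. The squared logarithm appears because a shock of size $y$ persists for about $\log y$ steps, and each of these steps multiplies the error by a power of $y$.

Thus Gaussian, exponential and Weibull noise are safe, and lognormal noise is not. The theorem also covers LQG systems controlled through a steady-state Kalman filter. If the closed loop is stable, the state and its estimate together satisfy an equation of the form (\ref{e:lin}) with Gaussian noise.

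\appendix

\section{The growth of $\norm{w_t}$}\label{app:growth}

The bounds of this appendix hold for every sequence of features and costs. Let $\alpha_t$ be positive and nonincreasing, and define
\[
 \zeta_t:=\max\{\norm{z_{t-1}}^2,\norm{z_t}^2,\norm{z_{t+1}}^2\},\qquad
 \eta_t:=\alpha_t\zeta_t,\qquad \Delta_t:=1-\alpha_{t+1}/\alpha_t .
\]
The trivial bound on a product of updates is $\prod_t(1+4\eta_t)$. The next lemma replaces $\eta_t$ by $\eta_t^2$.

\begin{lem}\label{l:product}
For all $0\le s<n$,
\[
 \norm{(I-\alpha_{n-1}A_{n-1})\cdots(I-\alpha_sA_s)}
 \le \exp\Bigl(1+\sum_{t=s}^{n-1}\Delta_t^2\Bigr)\prod_{t=s}^{n-1}(1+\eta_t^2)^{42}.
\]
\end{lem}

\begin{proof}
Since $\phi_t=z_t-\beta z_{t-1}$, we have
\[
 A_t=z_t\bigl((1+\gamma\beta)z_t-\beta z_{t-1}-\gamma z_{t+1}\bigr)^T,
\]
so $\norm{A_t}\le4\zeta_t$. Fix $u\in\Real^d$ and put $y_t:=u^Tz_t$. Using $2yy'\le y^2+y'^2$ and $1+\gamma\beta\ge\beta+\gamma$, we get
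\[
 u^TA_tu\ge\frac\beta2\,(y_t^2-y_{t-1}^2)-\frac\gamma2\,(y_{t+1}^2-y_t^2).
\]
Let
\[
 S_t:=\tfrac12\bigl(\beta z_{t-1}z_{t-1}^T-\gamma z_tz_t^T\bigr),\qquad
 P_t:=A_t-(S_{t+1}-S_t).
\]
The inequality above says that $u^TP_tu\ge0$ for all $u$. Moreover, $\norm{S_t}$ and $\norm{S_{t+1}}$ are at most $\zeta_t/2$, so $\norm{P_t}\le5\zeta_t$. Therefore
\[
 \norm{I-\alpha_tP_t}\le\sqrt{1+25\eta_t^2}\le1+\tfrac{25}2\eta_t^2 .
\]

Suppose that $\eta_t\le1$. Expanding the exponentials into power series gives
\[
 \norm{e^{\alpha_tS_{t+1}}(I-\alpha_tA_t)e^{-\alpha_tS_t}-(I-\alpha_tP_t)}
 \le e^{\eta_t}(1+4\eta_t)-1-5\eta_t\le8\eta_t^2 .
\]
Also, $\norm{e^{(\alpha_{t+1}-\alpha_t)S_{t+1}}}\le e^{\eta_t\Delta_t/2}\le e^{\eta_t^2/2+\Delta_t^2}$. With $M_t:=e^{\alpha_tS_t}$ it follows that
\[
 \norm{M_{t+1}(I-\alpha_tA_t)M_t^{-1}}\le e^{21\eta_t^2+\Delta_t^2}\le e^{\Delta_t^2}(1+\eta_t^2)^{42}.
\]
Along a run of consecutive steps with $\eta_t\le1$, the inner matrices $M_t$ cancel. The two outer matrices and their inverses have norm at most $e^{1/2}$. This proves the lemma for such a run.

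In general, cut the product at the steps with $\eta_t>1$. Each of them has norm at most $1+4\eta_t$ and creates at most one more run, which costs a factor $e$. Since $e(1+4\eta)\le(1+\eta^2)^4$ for $\eta\ge1$, the bound follows.
\end{proof}

Let $e_t:=w_t-w^*$. By (\ref{e:td}),
\begin{equation}\label{e:err}
 e_{t+1}=(I-\alpha_tA_t)e_t+\alpha_tv_t .
\end{equation}
Unrolling this recursion gives the following.

\begin{cor}\label{c:growth}
Let $L_n:=\exp\bigl(1+\sum_{t<n}\Delta_t^2\bigr)\prod_{t<n}(1+\eta_t^2)^{42}$. Then
\[
 \max_{t\le n}\norm{e_t}\le L_n\Bigl(\norm{e_0}+\sum_{t<n}\alpha_t\norm{v_t}\Bigr).
\]
\end{cor}

\begin{cor}\label{c:cap}
For the learning rates (\ref{e:cap}), $L_n\le e\,(\alpha_0/\alpha_n)\,\tau_n^{126}$.
\end{cor}

\begin{proof}
The rates are positive and nonincreasing, and $\Delta_t^2\le\Delta_t\le\log(\alpha_t/\alpha_{t+1})$. Put $\tau_{-2}:=1$, so that $\norm{z_s}^4=\tau_{s-1}-\tau_{s-2}$ for $s\ge0$. Then
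\[
 \sum_{t<n}\eta_t^2\le\sum_{t<n}\frac{\norm{z_{t-1}}^4+\norm{z_t}^4+\norm{z_{t+1}}^4}{\tau_t}
 \le3\sum_{s=0}^{n}\frac{\tau_{s-1}-\tau_{s-2}}{\tau_{s-1}}\le3\log\tau_n .
\]
It remains to use $1+\eta_t^2\le e^{\eta_t^2}$.
\end{proof}

\section{The proof of the main theorem}\label{app:proof}

We need two lemmas. The first transfers $(H_p)$ to the quantities in (\ref{e:err}). Let
\[
 g_t:=\sum_{k=0}^t\beta^k\bigl(\norm{\phi_{t-k}}^2+\norm{\phi_t}^2+\norm{\phi_{t+1}}^2\bigr),
 \qquad g:=\frac{3\operatorname{tr}\Sigma_0}{1-\beta},
\]
so that $\norm{A_t}\le g_t$. For a finite interval $J$ of nonnegative integers, let
\[
 Z(J):=\max_{J'}\Bigl(\Bigl\Vert\sum_{t\in J'}(A_t-A)\Bigr\Vert
 +\Bigl|\sum_{t\in J'}(g_t-g)\Bigr|+\Bigl\Vert\sum_{t\in J'}v_t\Bigr\Vert\Bigr),
\]
where $J'$ runs over the subintervals of $J$.

\begin{lem}\label{l:sums}
If $(H_p)$ holds, then $\norm{Z(J)}_p\le C\sqrt{|J|}$.
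\end{lem}

\begin{proof}
We have $A_t=\sum_{k=0}^t\beta^k\phi_{t-k}(\phi_t-\gamma\phi_{t+1})^T$. Apply (\ref{e:H}) for each $k$, and add the bounds with weights $\beta^k$. The terms of $A$ with $k>t$ total $O(\beta^t)$, which is summable in $t$. Hence $\norm{\sum_{t\in J}(A_t-A)}_p\le C\sqrt{|J|}$. The same argument applies to $g_t-g$ and $b_t-b$, and therefore to $v_t=(b_t-b)-(A_t-A)w^*$.

The maximum is handled by the standard dyadic argument. For each $i$ with $2^i\le|J|$, cut $J$ from its left end into pieces of length $2^i$, discarding the remainder. Every $J'$ is a disjoint union of such pieces, with at most two of each length. Since $p>2$,
\[
 \norm{Z(J)}_p\le C\sum_{2^i\le|J|}\bigl(|J|/2^i\bigr)^{1/p}\,2^{i/2}\le C\sqrt{|J|}.\qedhere
\]
\end{proof}

The second lemma turns a crude polynomial bound into a sharp one. Block arguments of this kind are standard (see e.g.\ \cite{durmus21}), and the decomposition of the average is that of \cite{polyak92}.

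\begin{lem}\label{l:boot}
Assume $(H_p)$, and let $m\ge1$, $N\ge0$ and $p\le q\le\infty$. Suppose that
\begin{enumerate}
\item[(i)] $\Pr(\alpha_t\ne\alpha'_t)$ decreases faster than every power of $t$;
\item[(ii)] $\bigl\Vert\max_{t\le n}\norm{e_t}\bigr\Vert_q\le Cn^N$ for all $n\ge1$;
\item[(iii)] $\frac{\rho p}{2}\bigl(\frac1m-\frac1q\bigr)>N+\frac12$.
\end{enumerate}
Then the algorithm converges efficiently in $L^m$.
\end{lem}

\begin{proof}
Note that (iii) implies $m<\rho p<p$. Let $h\in(0,1)$ be a small constant, chosen below. Define
\[
 t_0:=0,\qquad n_j:=\lceil h/\alpha'_{t_j}\rceil,\qquad t_{j+1}:=t_j+n_j ,
\]
and call $B_j:=[t_j,t_{j+1})$ the $j$th block. The length $n_j$ is of order $t_j^\rho$, and $t_j$ grows polynomially in $j$. Also $h_j:=\sum_{t\in B_j}\alpha'_t\to h$. We consider only large $j$, for which $h/2\le h_j\le2h$. By (ii), the finitely many other blocks affect only the constants. Let
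\[
 U_j:=\alpha'_{t_j}Z(B_j),\qquad E_j:=\max_{t_j\le t\le t_{j+1}}\norm{e_t}.
\]
Lemma~\ref{l:sums} gives $\norm{U_j}_p\le Cn_j^{-1/2}$. By summation by parts, $U_j$ bounds the sums of $\alpha'_t(A_t-A)$, of $\alpha'_t(g_t-g)$ and of $\alpha'_tv_t$ over any subinterval of $B_j$.

\step{Step 1: good blocks contract.}
Call $B_j$ \emph{good} if $U_j\le h^2$ and $\alpha_t=\alpha'_t$ for all $t\in B_j$. On a good block,
\begin{equation}\label{e:good}
 \sum_{t\in B_j}\alpha'_t\norm{A_t}\le K_0h,\qquad K_0:=2g+1 .
\end{equation}
We require $K_0h\le1/2$. Let $d_j:=\max_{t_j\le t\le t_{j+1}}\norm{e_t-e_{t_j}}$. From (\ref{e:err}) we get $d_j\le K_0h(\norm{e_{t_j}}+d_j)+U_j$, so
\[
 d_j\le2K_0h\norm{e_{t_j}}+2U_j,\qquad E_j\le2\norm{e_{t_j}}+2U_j .
\]
With sums over $t\in B_j$, we can write
\[
 e_{t_{j+1}}=(I-h_jA)e_{t_j}-\sum\alpha'_t(A_t-A)e_{t_j}
 -\sum\alpha'_tA_t(e_t-e_{t_j})+\sum\alpha'_tv_t .
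\]
Choose $\mu>0$ with $u^TAu\ge\mu\norm{u}^2$ for all $u$. Then $\norm{I-h_jA}\le1-\mu h/2+2\norm{A}^2h^2$, and
\[
 \norm{e_{t_{j+1}}}\le\Bigl(1-\frac{\mu h}2+\bigl(2\norm{A}^2+1+2K_0^2\bigr)h^2\Bigr)\norm{e_{t_j}}+2U_j .
\]
Fix $h$ so small that the factor multiplying $\norm{e_{t_j}}$ is a number $\kappa\in(0,1)$.

\step{Step 2: the last iterate.}
Let $l_j:=\lceil\log^2t_j\rceil$, and let $G_j$ be the event that the blocks $B_{j-l_j},\ldots,B_j$ are all good. Since $l_jn_j=o(t_j)$, these blocks have lengths comparable to $n_j$. By Markov's inequality and (i),
\[
 \Pr(G_j^c)\le Cl_jn_j^{-p/2}.
\]
On $G_j$, Step 1 gives
\[
 E_j\le2\kappa^{l_j}\norm{e_{t_{j-l_j}}}+C\sum_{i=0}^{l_j}\kappa^iU_{j-i}.
\]
The factor $\kappa^{l_j}$ decreases faster than every power of $t_j$. Hence, by (ii),
\begin{equation}\label{e:onG}
 \norm{(E_j+U_j)\ind_{G_j}}_p\le Cn_j^{-1/2}.
\end{equation}
On the complement we use H\"older's inequality, (ii) and (iii). For some $\epsilon>0$,
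\begin{equation}\label{e:offG}
\begin{split}
 \norm{(E_j+U_j)\ind_{G_j^c}}_m
 &\le Ct_j^N\Pr(G_j^c)^{\frac1m-\frac1q}+Cn_j^{-1/2}\Pr(G_j^c)^{\frac1m-\frac1p}\\
 &\le Cl_j\Bigl(t_j^{N-\frac{\rho p}2(\frac1m-\frac1q)}+t_j^{-\frac{\rho p}{2m}}\Bigr)
 \le Ct_j^{-1/2-\epsilon}.
\end{split}
\end{equation}
Together these give $\norm{E_j}_m\le Ct_j^{-\rho/2}$, which proves (\ref{e:last}).

\step{Step 3: the remainder in one block.}
Define
\[
 \omega_t:=Ae_t-v_t+(e_{t+1}-e_t)/\alpha'_t .
\]
Let $J$ be a deterministic initial segment of $B_j$, and let $R:=\sum_{t\in J}\omega_t$. Summing the last term of $\omega_t$ by parts, we always have
\begin{equation}\label{e:crude}
 \norm{R}\le Cn_j(E_j+U_j).
\end{equation}

On $G_j$, Eq.~(\ref{e:err}) gives $\omega_t=-(A_t-A)e_t$ for $t\in J$. Substitute
\[
 e_t=e_{t_j}-\sum_{t_j\le s<t}\alpha'_sA_se_s+\sum_{t_j\le s<t}\alpha'_sv_s .
\]
In the first two terms, sum over $t$ first and use (\ref{e:good}). This yields, on $G_j$,
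\[
 \norm{R}\le Cn_jU_jE_j+\norm{\Lambda},\qquad
 \Lambda:=\sum_{s,t\in J,\ s<t}\alpha'_s(A_t-A)v_s .
\]
To bound $\Lambda$, bisect $J$ repeatedly, as in the construction of the Young integral. Each pair $s<t$ is separated exactly once, with $s$ in a left half $J^-$ and $t$ in the corresponding right half $J^+$. Thus
\[
 \Lambda=\sum_{(J^-,J^+)}\Bigl(\sum_{t\in J^+}(A_t-A)\Bigr)\Bigl(\sum_{s\in J^-}\alpha'_sv_s\Bigr).
\]
By Lemma~\ref{l:sums} and H\"older's inequality, each term has $L^{p/2}$ norm at most $C\alpha'_{t_j}(|J^-|+|J^+|)$. So each level of the bisection contributes at most $C\alpha'_{t_j}n_j\le C$, and there are $O(\log n_j)$ levels. Using (\ref{e:onG}) and (\ref{e:crude}), we obtain
\[
 \norm{R\ind_{G_j}}_{p/2}\le C\log n_j,\qquad \norm{R\ind_{G_j}}_p\le Cn_j^{1/2}.
\]
If $m\le p/2$, use the first bound. Otherwise interpolate between the two. In both cases
\[
 \norm{R\ind_{G_j}}_m\le Cn_j^{1-\min\{1,\,p/(2m)\}}\log n_j .
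\]
Here $\rho\min\{1,p/(2m)\}>1/2$. On $G_j^c$ we use (\ref{e:crude}) and (\ref{e:offG}). After decreasing $\epsilon$, so that also $\epsilon\le(1-\rho)/2$, we get
\begin{equation}\label{e:R}
 \norm{R}_m\le Cn_jt_j^{-1/2-\epsilon}.
\end{equation}

\step{Step 4: the average.}
By the definition of $\omega_t$,
\[
 nA(\bar w_n-w^*)-\sum_{t<n}v_t=\sum_{t<n}\omega_t-\sum_{t<n}\frac{e_{t+1}-e_t}{\alpha'_t}.
\]
Adding (\ref{e:R}) over the blocks shows that the first sum on the right has $L^m$ norm $O(n^{1/2-\epsilon})$. By summation by parts and (\ref{e:last}), the second has $L^m$ norm at most
\[
 \frac{\norm{e_n}_m}{\alpha'_{n-1}}+\frac{\norm{e_0}}{\alpha'_0}
 +\sum_{t=1}^{n-1}\norm{e_t}_m\Bigl(\frac1{\alpha'_t}-\frac1{\alpha'_{t-1}}\Bigr)=O(n^{\rho/2}).
\]
Multiplying by $A^{-1}/n$ proves (\ref{e:avg}).
\end{proof}

It remains to check the conditions of this lemma.

\begin{proof}[Proof of Theorem \ref{t:main}]
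For every finite $q$, the norms $\norm{z_t}_q$ and $\norm{v_t}_q$ are bounded in $t$. Hence $\norm{\tau_t}_q\le C(t+1)$, and
\[
 \Pr(\alpha_t\ne\alpha'_t)=\Pr\bigl(\tau_t>(\alpha'_t)^{-2}\bigr)\le C(t+1)^{-(2\rho-1)q}.
\]
Since $\rho>1/2$ and $q$ is arbitrary, (i) holds. By the Borel--Cantelli lemma, the cap is active only finitely many times.

Next, $1/\alpha_n\le1/\alpha'_n+\sqrt{\tau_n}$. Corollaries \ref{c:growth} and \ref{c:cap}, together with H\"older's inequality, give (ii) with $N=128$ for every finite $q$. This exponent does not depend on $q$. So, given $m$, we can satisfy (iii) by taking $q=p$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bounded}]
Condition (i) is trivial. We have $\eta_t\le C\alpha'_t$ and $\Delta_t\le1/(t+1)$, so $L_n$ is bounded by a deterministic constant. Corollary~\ref{c:growth} gives (ii) with $q=\infty$ and $N=1-\rho$. Condition (iii) then reads $\rho>3m/(2m+p)$.

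For the second statement, Lemma~\ref{l:mixing} gives $(H_p)$ for $2<p<2\nu$. Take $m=2$ and $p$ close to $2\nu$.
\end{proof}

\section{The proofs for the queue and for linear systems}\label{app:examples}

\begin{proof}[Proof of Theorem \ref{t:queue}]
Write $\bar a_t:=a_t((1,1)^T)$ and $|w|:=\max\{|w^{(1)}|,|w^{(2)}|\}$. Suppose that $t=2k$ and $Q_t=2k$. Choose a coordinate $i$ with $|w_t^{(i)}|=|w_t|$, and let $i'$ be the other coordinate.

Suppose that the next step is an arrival, and that $D_{t+1}$ is plus or minus the $i$th unit vector. Then
\[
 w_{t+1}^{(i')}=w_t^{(i')}+\bar a_t\bigl(c_t-w_t^{(1)}-w_t^{(2)}\bigr)\pm\gamma\bar a_t(2k+1)^2w_t^{(i)} .
\]
For at least one of the two signs, the modulus of this number is at least $\gamma\bar a_t(2k+1)^2|w_t|$. The following update is parallel to $D_{t+1}$, so it leaves coordinate $i'$ unchanged, whatever its learning rate. Hence, with conditional probability at least $\theta^2/4$,
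\[
 Q_{2k+2}=2k+2\qquad\text{and}\qquad |w_{2k+2}|\ge\gamma\bar a_{2k}(k+1)^2|w_{2k}| .
\]
Iterating, and using the monotonicity of $\bar a_t$, we get
\[
 E|w_{2n}|^m\ge(\theta^2/4)^n\Bigl((\gamma\bar a_{2n})^n(n!)^2|w_0|\Bigr)^m .
\]
The sequence $\bar a_t$ is nonincreasing and not summable, so $\bar a_{2n}\ge n^{-3/2}$ for infinitely many $n$. For these $n$ the right side is at least $C^{-n}n^{mn/2}$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
By Corollary~\ref{c:examples}, every polynomial problem satisfies $(H_p)$ for all $p>2$. Clearly (b) implies (c).

\step{(a) implies (b).}
We show that $\sup_n\norm{L_n}_q<\infty$ for every finite $q$. Corollary~\ref{c:growth} then gives condition (ii) of Lemma~\ref{l:boot} with $N=1$, and (b) follows by taking $q=p$ large. Since $\sum_t\Delta_t^2<\infty$, it suffices to prove that
\begin{equation}\label{e:goal}
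 E\prod_{t\ge0}(1+\eta_t^2)^K<\infty\qquad\text{for every positive integer } K .
\end{equation}

Put $\xi_0:=x_0$. Both $x_t=\sum_{j\le t}F^{t-j}\xi_j$ and $z_t=\sum_{s\le t}\beta^{t-s}\phi(x_s)$ are sums with geometrically decreasing weights. Apply Jensen's inequality to each. There are $l\ge1$ and $\kappa\in(0,1)$ such that
\[
 \zeta_t^2\le C\sum_{j=0}^{t+1}\kappa^{t+1-j}W_j,\qquad W_j:=1+\norm{\xi_j}^l .
\]
For $j\le t+1$ we have $\alpha'_t\le2\alpha'_j$. Thus $\eta_t^2\le\sum_{j\le t+1}\kappa^{t+1-j}u_jW_j$, where $u_j:=C(\alpha'_j)^2$ is decreasing and summable. For nonnegative numbers $1+\sum y_j\le\prod(1+y_j)$, so
\[
 \prod_{t\ge0}(1+\eta_t^2)\le\prod_{j\ge0}\Psi(u_jW_j),\qquad
 \Psi(y):=\prod_{k\ge0}(1+\kappa^ky).
\]

In $\log\Psi(y)$ there are $O(1+\log(1+y))$ terms with $\kappa^ky\ge1$, each at most $\log(1+y)$. The other terms total at most $1/(1-\kappa)$. Hence $\log\Psi(y)\le C(1+\log^2(1+y))$, and (a) gives $E\Psi(u_0W_1)^K<\infty$.

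The function $\Psi^K$ is a power series with nonnegative coefficients. It is therefore convex on $[0,\infty)$, and $\Psi(0)=1$. So for $j\ge1$,
\[
 E\Psi(u_jW_j)^K\le1+\frac{u_j}{u_0}E\Psi(u_0W_1)^K\le1+Cu_j .
\]
The $W_j$ are independent, $W_0$ is deterministic and $\sum_ju_j<\infty$. This proves (\ref{e:goal}).

\step{(c) implies (a).}
Suppose that the expectation in (a) is infinite for some $K$. Then there are arbitrarily large $y$ with
\begin{equation}\label{e:tail}
 \Pr(\norm{\xi}>y)\ge\exp(-2K\log^2y),
\end{equation}
since otherwise integrating the tail would give a finite expectation. Take $F=rI$ with $r:=e^{-1/(4K)}$, and let $x_0=0$, $\phi(x)=\norm{x}^2$, $c=0$ and $w_0=1$. Then $w_1=1$ and $w_{t+1}=(1-\alpha'_tA_t)w_t$.

Choose $B$ with $\Pr(\norm{\xi}\le B)\ge1/2$. For a large $y$ satisfying (\ref{e:tail}), let $n:=\lfloor2K\log y\rfloor$, so that $r^n\ge y^{-1/2}$. Consider the event
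\[
 \norm{\xi_1}>y,\qquad \norm{\xi_t}\le B\quad(2\le t\le n+1).
\]
Its probability is at least $2^{-n}\exp(-2K\log^2y)$. On this event, for $1\le t\le n$,
\[
 \norm{x_t}\ge\sqrt y-\frac B{1-r}\ge\frac{\sqrt y}2,\qquad
 \norm{x_{t+1}}\le r\norm{x_t}+B\le\norm{x_t}.
\]
Since $z_t\ge\phi_t$, it follows that $A_t\ge(1-\gamma)\phi_t^2\ge(1-\gamma)y^2/16$. Also $\alpha'_t\ge\alpha'_0/(n+1)$. So $|1-\alpha'_tA_t|\ge y$ when $y$ is large, and
\[
 Ew_{n+1}^2\ge2^{-n}\exp(-2K\log^2y)\,y^{2n}=\exp\bigl(2K\log^2y-O(\log y)\bigr).
\]
This is unbounded, so (c) fails.
\end{proof}

\section{Checking the assumption $(H_p)$}\label{app:H}

The first lemma is the usual Poisson equation argument. Its hypotheses, taken for all $p$, follow Assumption~3 of \cite{tsitsiklis97}, with the addition that $f$ also dominates the squared costs.

\begin{lem}\label{l:markov}
Let $X_t$ be a Markov chain with invariant law $\pi$. Let $\psi_t=\psi(X_t)$, where $\psi\in L^2(\pi)$, and put $\Gamma_k:=E_\pi\phi_0\psi_k^T$. Let $p>2$. Suppose that there is a function $f\ge\norm{\psi}^2$ with $\sup_t\norm{f(X_t)}_p<\infty$ and
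\[
 \sum_{t\ge0}\norm{E(\phi_t\psi_{t+k}^T\mid X_0=x)-\Gamma_k}\le f(x)\qquad\text{for all $x$ and $k$}.
\]
Then $(H_p)$ holds.
\end{lem}

\begin{proof}
Let $Y_t:=\phi_t\psi_{t+k}^T-\Gamma_k$ and $H(x):=\sum_{t\ge0}E(Y_t\mid X_0=x)$. Both $Y_t$ and $H(X_t)$ are bounded in $L^p$, uniformly in $t$ and $k$. Write $E^t$ for conditional expectation given $X_0,\ldots,X_t$. Then $E^tY_t=H(X_t)-E^tH(X_{t+1})$, so
\[
 Y_t=\sum_{i=1}^k\bigl(E^{t+i}Y_t-E^{t+i-1}Y_t\bigr)
 +\bigl(H(X_{t+1})-E^tH(X_{t+1})\bigr)+H(X_t)-H(X_{t+1}).
\]
As $t$ varies, this is a sum of $k+1$ martingale difference sequences bounded in $L^p$ and a telescoping term. By the inequalities of Burkholder and Minkowski, $n$ consecutive terms of each sequence have a sum of $L^p$ norm at most $C\sqrt n$.
\end{proof}

\begin{cor}\label{c:examples}
Condition $(H_p)$ holds for every $p>2$ in the following cases.
\begin{enumerate}
\item[(a)] There are $V\ge1$ with $\pi(V)+EV(X_0)<\infty$ and $\kappa<1$ such that
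\[
 \int V\,d|P^t(x,\cdot)-\pi|\le C\kappa^tV(x),
\]
where $P$ is the transition kernel, and every power of $\norm{\psi}$ is $O(V)$.
\item[(b)] The chain is (\ref{e:lin}), all moments of $\xi$ are finite, and $\psi$ is a polynomial.
\end{enumerate}
\end{cor}

The stable M/M/1 queue, with or without independent marks, satisfies the inequality in (a) with $V$ exponential in the queue length \cite{meyn09}. So (a) applies to all of its features and costs of polynomial growth.

\begin{proof}
Let $\varphi_k(x):=\phi(x)(P^k\psi)(x)^T$. We have to bound $\sum_t\norm{P^t\varphi_k(x)-\pi(\varphi_k)}$.

In case (a), $P^kV\le CV$. Hence Jensen's inequality gives $\norm{\varphi_k}\le CV^{1/p}$, uniformly in $k$. By H\"older's inequality, the $t$th term of the sum is at most $C(\kappa^tV(x))^{1/p}$. So we can take $f=CV^{1/p}$.

In case (b), $\varphi_k$ is a polynomial whose degree and coefficients are bounded uniformly in $k$. Drive the system started from $x$ and a stationary copy with the same noise. Their difference decays geometrically. Hence the $t$th term is at most $C\kappa^t(1+\norm{x})^l$ for some $\kappa<1$ and $l$. So we can take $f=C(1+\norm{x})^l$ with $l$ large enough.
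\end{proof}

\begin{lem}\label{l:mixing}
Let $\psi_t$ be bounded and stationary, with strong mixing coefficients $O(k^{-\nu})$. Then $(H_p)$ holds for $2<p<2\nu$.
\end{lem}

\begin{proof}
We use the following inequality \cite{yokoyama80}, see also \cite[Theorem 6.3]{rio17}. Let a stationary centered real sequence be bounded by $B$, and let its strong mixing coefficients $a(i)$ satisfy $\sum_i(i+1)^{p/2-1}a(i)\le S<\infty$. Then a sum of $n$ consecutive terms has $L^p$ norm at most $C\sqrt n$, where $C$ depends only on $p$, $B$ and $S$.

Take $\Gamma_k:=E\phi_0\psi_k^T$, and split the sum in (\ref{e:H}) according to the residue of $t$ modulo $k+1$. Each of the $k+1$ subsequences is stationary, and its mixing coefficients are at most those of $\psi_t$. Apply the inequality to each entry of each subsequence.
\end{proof}

\end{document}
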